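\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PN}{\ensuremath{\mathrm{PN}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\es}{\varnothing}
\setlist{nosep,leftmargin=*}

\title{\textbf{Retrospective Causal Attribution without Temporal Order:\\
Co-infections at Equilibrium under Proportional Hazards}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of necessity (\PN) measures how likely it is that a case would have been avoided without an exposure. When a case--control study records several infections at one visit, each co-infection may be a confounder, a mediator or both. Analyses with and without adjustment can then agree while both are wrong. We show that covariate variation can replace the missing temporal information. We assume that infections are at equilibrium, that acquisition follows a mixed proportional hazards model, and that durations are phase-type and unaffected by host characteristics or co-infection. The directed interactions of all orders, the duration laws and the law of a shared frailty are unknown, the last subject to moment conditions. For three or more pathogens, or two with exponential durations, we prove that the unlabelled family of cross-sectional distributions determines the interactions and the frailty law, with no exceptional parameter values. The attributable fraction, which equals \PN{} under monotonicity, is then identified when the forces of infection vary in all directions and one of two further conditions holds. One is that these forces are analytic in the covariates with full range. The other is an injectivity condition that always holds without frailty. The frailty may also confound the outcome if risk is multiplicative. Without frailty and with exponential durations, $k+2$ strata generically permit root-$n$ estimation for $k$ pathogens, and ignoring the outcome prevalence $p_0$ adds an error of order at most $p_0$.
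\end{abstract}

\section{Introduction}

An etiologic study aims to say which exposures were responsible for the cases it observes. The probability of necessity (\PN) makes this precise as the probability that an exposed case would not have become a case without the exposure (Pearl, 1999; Tian and Pearl, 2000). Sui et al.\ (2026) develop identification and efficient estimation of \PN{} under case--control sampling, given pre-exposure covariates that control confounding. Their application to childhood diarrhea in the Global Enteric Multicenter Study exposes an obstacle. Children often carry several pathogens, and a stool specimen does not show which came first. Adjusting for a co-infection may remove part of the effect, while omitting it may leave confounding. Sui et al.\ omit co-infections from their main analysis and add them in a sensitivity analysis. The order can differ between children, however, and an unobserved general susceptibility can produce co-infection without any interaction.

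Standard attributable-fraction formulas for several risk factors hold the other factors fixed (Bruzzi et al., 1985). For interacting infections, Man et al.\ (2018) study when an equilibrium odds ratio reflects interaction and predicts the effect of removing a pathogen type, and how unobserved risk factors distort it. Man et al.\ (2023) estimate undirected interaction networks from such data. In a reversible system, intervention reduces to conditioning (Lauritzen and Richardson, 2002). The difficulty of separating contagion from heterogeneity in a cross-section goes back to Feller (1943). Mixed proportional hazards models make such separations possible when event times are observed (Elbers and Ridder, 1982; Heckman and Honor\'e, 1989; Abbring and van den Berg, 2003). Without event times, Gotovos et al.\ (2021) use many additional irreversible events as a clock. Equilibria in several environments have been used to identify linear cyclic models with unknown shifts (Rothenh\"ausler et al., 2015), generic low-rank diffusions with known shifts (Zweig et al., 2025), and generic linear diffusions under interventions (Salehkaleybar, 2026).

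These results leave open the question that arises in the etiologic study. Can the contribution of one pathogen be learned from a single specimen per person, when pathogens influence one another in both directions, susceptibility is unobserved, and no intervention or instrument is available?

We give a positive answer in an equilibrium model in which covariates multiply the acquisition rate of each pathogen by an unknown factor. Our main result, Theorem~\ref{thm:rigid}, says that the set of cross-sectional distributions generated by these factors determines every directed interaction and the frailty law. It holds for three or more pathogens, or two with exponential durations, and needs no sparsity, acyclicity or genericity assumption. Under a condition on the variation in the factors, Theorem~\ref{thm:id} identifies the attributable fraction, even where the time scales of the process are not identified. We borrow the use of extreme covariate values and analytic continuation from the duration literature. The new steps recover the interactions from equilibrium probabilities alone and separate them from frailty through a moment identity. For the model without frailty and with exponential durations, we also show that finitely many strata suffice and construct a root-$n$ consistent estimator.

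Section~\ref{sec:id} introduces the model and states the identification results. Section~\ref{sec:est} treats estimation and rare outcomes. Section~\ref{sec:ex} works through a two-pathogen example, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material, which follows the references.

\section{Causal attribution under unknown temporal order}
\label{sec:id}

\subsection{Notation and basic setup}

There are $k\ge2$ pathogens. Let $X\subseteq\{1,\dots,k\}$ be the set carried at the index visit, $Y\in\{0,1\}$ the outcome, $Z$ the observed covariates, and $V$ an unobserved frailty. Write $A+j$ for $A\cup\{j\}$, and let $p_0=\Pp(Y=1)$.

\begin{assumption}[Equilibrium with proportional hazards]\label{a:dyn}
Given $Z=z$ and $V=v$, the infection process is stationary. A host carrying $A$ acquires pathogen $j\notin A$ at rate
\begin{equation}
v\,a_j(z)\,\rho_j(A)/d_j,\qquad a_j(z)>0,\quad \rho_j(A)>0,\quad \rho_j(\es)=1.
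\label{eq:rate}
\end{equation}
Each episode of pathogen $j$ lasts an independently drawn phase-type time with mean $d_j$. Its law does not depend on $z$, $v$ or the other infections.
\end{assumption}

A phase-type time is the absorption time of a finite Markov chain. Such laws are dense among laws on $(0,\infty)$, and the number of stages need not be known. We call $a_j(z)$ the force of infection; it is measured per mean duration. The interaction $\rho_j(A)$ may be any positive function of $A$. Thus pathogen 1 may promote pathogen 2 while pathogen 2 inhibits pathogen 1, and a third pathogen may modify both effects.

\begin{assumption}[Shared frailty]\label{a:frail}
$V>0$ is independent of $Z$ and has an unknown law $G$. The moments $M_l=\E(V^l)$ are finite for all integers $l\ge-2$, and $M_1=1$.
\end{assumption}

Let $Y_0$ be the outcome had the host been permanently protected against pathogen 1. For $a=(a_1,\dots,a_k)$, write $a^0=(0,a_2,\dots,a_k)$.

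\begin{assumption}[Outcome and intervention]\label{a:out}
$\Pp(Y=1\mid X=A,Z=z,V=v)=R(A,z)\xi(v)\in(0,1)$ for unknown positive functions $R$ and $\xi$. The analyst adopts one of the following:
\begin{enumerate}[label=(\roman*)]
\item $\xi\equiv1$, with $R$ unrestricted;
\item $R(A,z)=R_0(z)r(A)$ with $r(\es)=1$, and with $R_0$, $r$ and $\xi$ otherwise unrestricted.
\end{enumerate}
Under protection, the infections follow the equilibrium with $a(z)$ replaced by $a^0(z)$, and the same risk function generates $Y_0$.
\end{assumption}

Under (ii), $V$ is an unmeasured common cause of every infection and of the outcome.

\begin{assumption}[Retrospective sampling]\label{a:samp}
Cases are drawn from the law of $(X,Z)$ given $Y=1$. Controls are drawn either from the whole population, or from the noncases with $p_0$ known.
\end{assumption}

Either design determines the law of $(X,Z)$ among cases and in the population. A quantity is \emph{identified} if all models in the stated class that share these two laws give it the same value. Our targets are
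\[
\PN=\Pp(Y_0=0\mid Y=1),\qquad \theta=1-\Pp(Y_0=1)/p_0 .
\]
The exposure here is infection with pathogen 1 at any time up to the visit. At equilibrium this has probability one, so it is omitted from the conditioning event; Pearl (1999) also calls the resulting quantity the probability of disablement. Past infection must be counted because a cleared pathogen can act through the co-infections it leaves behind. The functional $\theta$ is the population attributable fraction.

\subsection{Failure of adjustment in a single stratum}

Suppose for the moment that there are no covariates and no frailty. Let $p$ be the law of $X$, and define
\[
\theta_{\rm un}=1-\frac{\E\{R(X)\mid 1\notin X\}}{p_0},\qquad
\theta_{\rm adj}=1-\frac{\E\{R(X\setminus\{1\})\}}{p_0},\qquad
\theta_{\rm all}=1-\frac{R(\es)}{p_0}.
\]
The first two are the exact functional of Sui et al.\ (2026), without and with adjustment for co-infections, multiplied by $\Pp(1\in X\mid Y=1)$. The third is the fraction attributable to all $k$ pathogens together.

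\begin{proposition}\label{prop:fail}
Fix any strictly positive law $p$ and any risk function $R$. Consider the models with $V=1$ and exponential durations whose equilibrium law is $p$. Their values of $\theta$ include an interval that contains $\theta_{\rm un}$ and $\theta_{\rm adj}$ and has $\theta_{\rm all}$ in its closure.
\end{proposition}

These models all produce the same case--control data. Both analyses can therefore return zero when pathogen 1 accounts for almost the whole infectious burden. The proposition applies separately in each covariate stratum, so identification requires some link between strata. The proportionality in \eqref{eq:rate} supplies that link.

\subsection{General identification for \PN}

For $a\in[0,\infty)^k$, let $\pi_a$ be the equilibrium law of $X$ at forces of infection $a$ and frailty one. Let $\wt G$ be the probability law with $d\wt G\propto\xi\,dG$, and put
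\[
P_a=\int\pi_{va}\,dG(v),\qquad \wt P_a=\int\pi_{va}\,d\wt G(v).
\]
The population law of $X$ given $Z=z$ is $P_{a(z)}$. Under Assumption~\ref{a:out}(ii), its law among cases is $\Gamma_{a(z)}$, where $\Gamma_a(A)\propto r(A)\wt P_a(A)$. The data reveal these distributions but not their labels $a(z)$. Throughout, a prime refers to a competing model and never to a derivative.

\begin{theorem}[Cross-sections determine the interactions and the frailty]\label{thm:rigid}
Consider two models satisfying Assumptions~\ref{a:dyn} and \ref{a:frail}. Suppose that $k\ge3$, or that $k=2$ and both models have exponential durations. Assume that for every $a$ in a dense subset of $(0,\infty)^k$ there is an $a'\in(0,\infty)^k$ with $P_a=P'_{a'}$.
\begin{enumerate}[label=(\alph*)]
\item Then $\rho=\rho'$, $G=G'$, and $\pi_a=\pi'_a$ for all $a\in[0,\infty)^k$. For $a$ sufficiently near the origin, $P_a=P'_{a'}$ implies $a'=a$.
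\item If both models also satisfy Assumption~\ref{a:out}(ii), and $a'$ can be chosen so that $\Gamma_a=\Gamma'_{a'}$ as well, then $r=r'$ and $\wt G=\wt G'$.
\end{enumerate}
\end{theorem}

The proof begins with settings where one pathogen is nearly universal. A host who clears it is reinfected before anything else changes. The co-infections of the few uninfected hosts therefore reveal the rate at which that pathogen is acquired. With frailty, this leaves one ambiguity: $\rho'_j(A)=\lambda^{|A|}\rho_j(A)$ for a constant $\lambda$, which trades contagion against heterogeneity. Comparison with low-transmission settings gives
\[
(\lambda-1)(M_{-1}M'_2-1)=0,
\]
and Jensen's inequality forces $\lambda=1$.

Either part of the following condition lets us apply the theorem when the observed forces of infection occupy only a small region.

\begin{condition}[Variation in the forces of infection]\label{c:var}
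One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The law of $a(Z)$ is not concentrated on a Lebesgue-null set. The true model is \emph{regular}, meaning that $a\mapsto P_a$ is one-to-one with injective derivative on $(0,\infty)^k$.
\item $Z$ takes values in a connected open set $\mathcal Z$ of a Euclidean space, and its law is not concentrated on a Lebesgue-null set. In every candidate model $a(\cdot)$ is real analytic on $\mathcal Z$, and in the true model $a(\mathcal Z)=(0,\infty)^k$.
\end{enumerate}
\end{condition}

Part (a) imposes no functional form on $a(\cdot)$ and no regularity on competing models. Part (b) allows every $\rho$ and $G$. It includes log-linear forces of infection with a coefficient matrix of rank $k$, even if $Z$ has a density on only a small ball.

\begin{theorem}[Identification of \PN]\label{thm:id}
Suppose that Assumptions~\ref{a:dyn}--\ref{a:samp} and Condition~\ref{c:var} hold. If $k=2$, assume also that durations are exponential. Then $\rho$, $G$, $\wt G$ and the map $a\mapsto\pi_a$ are identified, as is $a(z)$ for almost every $z$ under the law of $Z$. The attributable fraction is identified by
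\begin{equation}
\theta=1-\E\left\{\frac{\wt P_{a^0(Z)}(X)}{\wt P_{a(Z)}(X)}\ \middle|\ Y=1\right\}.
\label{eq:theta}
\end{equation}
Under monotonicity, $Y_0\le Y$, we have $\PN=\theta$. Without it, $\PN\ge\max\{0,\theta\}$.
\end{theorem}

Regularity is automatic in several cases. Let $N$ be the number of states of the infection process, counting the stages of each infection.

\begin{proposition}\label{prop:reg}
Under Assumptions~\ref{a:dyn} and \ref{a:frail}, the model is regular if any one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $V=1$, or more generally $\operatorname{ess\,sup}V\le\{1+1/(2N)\}\operatorname{ess\,inf}V$;
\item $\rho_j(A)/\rho_j(B)\le1+1/N$ for all $j$, $A$ and $B$;
\item the interactions are symmetric, meaning that $\rho_j(A)=c(A+j)/c(A)$ for some positive function $c$.
\end{enumerate}
\end{proposition}

\begin{remark}
The two usual analyses are special cases of \eqref{eq:theta}. Adjusting for co-infections is correct if $\xi\equiv1$ and pathogen 1 does not affect acquisition of the others. Omitting them is correct if $V=1$ and the interactions are symmetric. In that case $\pi_a(A)\propto c(A)\prod_{j\in A}a_j$, so $\pi_{a^0}=\pi_a(\,\cdot\mid1\notin X)$. This formula does not involve the durations, which shows that $\theta$ can be identified when the process is not.
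\end{remark}

\section{Estimation with finitely many strata}
\label{sec:est}

Throughout this section, $V=1$, durations are exponential, and Assumption~\ref{a:out}(i) holds. The covariate takes values $1,\dots,m$, each with positive probability. The strata might be combinations of site, age group and season.

\subsection{The number of strata}

Let $\gamma_j=d_1/d_j$. The parameter $\beta=(\rho,\gamma)$ has $D=k2^{k-1}-1$ free positive coordinates. Write $\zeta=(\beta,a(1),\dots,a(m))$. We call $\zeta$ \emph{stable} if, for each compact subset $\mathcal K$ of the parameter space, there is a constant $C$ such that
\begin{equation}
\|\rho'-\rho\|+\max_z\|\pi'_{a'^0(z)}-\pi_{a^0(z)}\|
\le C\max_z\|\pi'_{a'(z)}-\pi_{a(z)}\|\qquad(\zeta'\in\mathcal K).
\label{eq:stable}
\end{equation}
Stability implies that $\rho$ and $\theta$ are identified within the model of this section. It also bounds the error in the counterfactual laws linearly by the error in the observed ones.

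\begin{theorem}[Finitely many strata suffice]\label{thm:strata}
In the model of this section, the following hold with respect to Lebesgue measure.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge k+2$, almost every $\zeta$ is stable.
\item If $m\ge k2^{k-1}$, then for every $\beta$ and almost every $(a(1),\dots,a(m))$, the parameter $\zeta$ is stable.
\end{enumerate}
\end{theorem}

Part (a) needs only linearly many strata, although there are exponentially many interaction parameters. Part (b) covers the values that a generic statement omits, including absent and symmetric interactions. For two pathogens, both parts ask for four strata.

\subsection{Minimum-distance estimation}

We observe independent random samples of $n_1$ cases and $n_0$ noncases, with $n=n_1+n_0$. Choose a compact parameter set $\mathcal K$ and a working prevalence $\bar p\in[0,1]$.

\paragraph{Step 1: Reconstruct the population law.}
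Let $\wh Q_1$ and $\wh Q_0$ be the empirical laws of $(X,Z)$ among cases and controls. Let $\wh p_z$ be the law of $X$ given $Z=z$ under $\bar p\wh Q_1+(1-\bar p)\wh Q_0$. If the stratum has no mass, use any probability vector.

\paragraph{Step 2: Fit the equilibrium.}
Let $\wh\zeta$ be a measurable minimizer of $\sum_z\|\pi_{a(z)}-\wh p_z\|_2^2$ over $\mathcal K$. Denote the fitted forces of infection and equilibrium map by $\wh a$ and $\wh\pi$.

\paragraph{Step 3: Remove pathogen 1.}
Compute
\[
\wh\theta(\bar p)=1-\frac1{n_1}\sum_{i:Y_i=1}
\frac{\wh\pi_{\wh a^0(Z_i)}(X_i)}{\wh\pi_{\wh a(Z_i)}(X_i)}.
\]

\subsection{Sampling error and unknown prevalence}

\begin{theorem}[Root-$n$ estimation and the rare-outcome approximation]\label{thm:est}
In the model of this section, suppose that the true $\zeta$ is stable and belongs to $\mathcal K$. Then
\[
\E|\wh\theta(\bar p)-\theta|\le C\bigl(n_1^{-1/2}+n_0^{-1/2}+|\bar p-p_0|\bigr),
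\]
where $C$ depends only on $\zeta$, $\mathcal K$ and the law of $Z$. If $m\ge k+2$ and $n_1/n$ has a limit in $(0,1)$, then for almost every $\zeta$ in the interior of $\mathcal K$, $\sqrt n\{\wh\theta(p_0)-\theta\}$ converges to a centered normal law.
\end{theorem}

Since $C$ does not depend on the risk function, the prevalence-free estimator $\wh\theta(0)$ has an additional error of $O(p_0)$ for rare outcomes. This matches the order obtained by Sui et al.\ (2026) for a known adjustment set. In the present model the prevalence is also generically identified.

\begin{proposition}\label{prop:prev}
Suppose that $m(2^k-1-k)>k2^{k-1}$, which holds if $k\ge3$ and $m\ge k+2$. Fix $\zeta$ and the law of $Z$. For almost every risk function $R$, no model of this section with a different prevalence gives the same laws of $(X,Z)$ among cases and among noncases.
\end{proposition}

\section{A two-pathogen illustration}
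\label{sec:ex}

Let $k=2$ with exponential durations. Abbreviate $\rho_1=\rho_1(\{2\})$ and $\rho_2=\rho_2(\{1\})$. Put $w_j=d_j^{-1}/(d_1^{-1}+d_2^{-1})$ and $\sigma=w_1a_1+w_2a_2$. Substitution into the balance equations shows that $\pi_a$ is proportional to
\begin{equation}
\begin{aligned}
\tau_\es&=1+w_1\rho_1a_1+w_2\rho_2a_2,&
\tau_{\{1\}}&=a_1(1+\rho_1\sigma),\\
\tau_{\{2\}}&=a_2(1+\rho_2\sigma),&
\tau_{\{1,2\}}&=a_1a_2(w_1\rho_1+w_2\rho_2+\rho_1\rho_2\sigma).
\end{aligned}
\label{eq:two}
\end{equation}
Let $y_j=\tau_{\{j\}}/\tau_\es$. The odds ratio between the two infections under $\pi_a$ is
\begin{equation}
\mathrm{OR}=\frac{w_1(1+\rho_2y_1)\rho_1+w_2(1+\rho_1y_2)\rho_2}
{w_1(1+\rho_2y_1)+w_2(1+\rho_1y_2)}.
\label{eq:or}
\end{equation}
It is an average of the two directed effects, with weights that change between strata. That change carries the information about direction.

Table~\ref{tab} gives an exact example with $V=1$ and equal mean durations. Pathogen 2 multiplies the risk by five, and pathogen 1 has no direct effect. All three models give probability $1/4$ to each infection state, so $\theta_{\rm un}=\theta_{\rm adj}=0$. Protection against pathogen 1 nevertheless prevents $22\%$ of cases in Model I and raises their number by $13\%$ in Model III.

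\begin{table}[ht]
\centering
\caption{Three models with identical case--control data in one stratum.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Model & $(\rho_1,\rho_2)$ & $(a_1,a_2)$ & Carriage of pathogen 2 under protection & $\theta$\\
\midrule
I & $(1/3,\,3)$ & $(3/2,\,1/2)$ & $1/3$ & $2/9$\\
II & $(1,\,1)$ & $(1,\,1)$ & $1/2$ & $0$\\
III & $(3,\,1/3)$ & $(1/2,\,3/2)$ & $3/5$ & $-2/15$\\
\bottomrule
\end{tabular}
\end{table}

Now suppose that Model I is true and a second stratum has $a=(1,1)$. Its cell probabilities are $(2,1,3,2)/8$, so $(y_1,y_2)=(1/2,3/2)$ and $\mathrm{OR}=4/3$. At these values of $(y_1,y_2)$, Eq.~\eqref{eq:or} requires $\mathrm{OR}=1$ in Model II and $\mathrm{OR}=4/5$ in Model III. Both are excluded without knowledge of the forces of infection.

\section{Discussion}
\label{sec:disc}

Under the stated assumptions, the analyst need not decide whether a co-infection is a confounder or a mediator. Variation in the forces of infection reveals the directed interactions, separates them from a shared frailty, and identifies the attributable fraction.

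The conclusion depends on equilibrium and proportional hazards. Identification from a small covariate region uses analytic continuation, and the constants in Section~\ref{sec:est} may be large when strata are similar. The intervention protects one host and leaves transmission in the community unchanged. Our estimation theory covers only exponential durations without frailty, and we have not evaluated the estimator by simulation or on real data. Rates with an unknown frailty law remain open. So do the questions of whether regularity can be dropped from Condition~\ref{c:var}(a), and whether Theorem~\ref{thm:rigid} extends to interactions that alter clearance or to pathogen-specific frailties.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J.~H. and van den Berg, G.~J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 1491--1517.

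Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. \emph{Statistics \& Probability Letters} 8, 189--192.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Bruzzi, P., Green, S.~B., Byar, D.~P., Brinton, L.~A. and Schairer, C. (1985). Estimating the population attributable risk for multiple risk factors using case-control data. \emph{American Journal of Epidemiology} 122, 904--914.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49, 403--409.

Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics} 14, 389--400.

Gotovos, A., Burkholz, R., Quackenbush, J. and Jegelka, S. (2021). Scaling up continuous-time Markov chains helps resolve underspecification. arXiv:2107.02911.

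Heckman, J.~J. and Honor\'e, B.~E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.

Kelly, F.~P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.

Lauritzen, S.~L. and Richardson, T.~S. (2002). Chain graph models and their causal interpretations. \emph{Journal of the Royal Statistical Society, Series B} 64, 321--348.

Little, J.~D.~C. (1961). A proof for the queuing formula: $L=\lambda W$. \emph{Operations Research} 9, 383--387.

Man, I., Wallinga, J. and Bogaards, J.~A. (2018). Inferring pathogen type interactions using cross-sectional prevalence data: opportunities and pitfalls for predicting type replacement. \emph{Epidemiology} 29, 666--674.

Man, I., Beninc\`a, E., Kretzschmar, M.~E. and Bogaards, J.~A. (2023). Reconstructing multi-strain pathogen interactions from cross-sectional survey data via statistical network inference. \emph{Journal of the Royal Society Interface} 20.

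Pearl, J. (1999). Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese} 121, 93--149.

Rothenh\"ausler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. \emph{Advances in Neural Information Processing Systems} 28.

Salehkaleybar, S. (2026). One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

Sontag, E.~D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.

Sui, Z., Zhang, H., Xu, J. and Zeng, M. (2026). Retrospective causal attribution under case--control sampling. arXiv:2609.07721.

Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence} 28, 287--313.

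Zweig, A., Lin, Z., Azizi, E. and Knowles, D.~A. (2025). Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987.

\endgroup

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Properties of the equilibrium}

Represent the duration of pathogen $j$ by an initial law $\nu_j$ on finitely many stages and a transient subgenerator $T_j$. Discard unreachable stages. The exit rates are $e_j=-T_j\mathbf 1$. The probability vector $\bar\nu_j=\nu_j(-T_j)^{-1}/d_j$ is the unique stationary law of $T_j+e_j\nu_j$, and $\bar\nu_je_j=1/d_j$.

A state of the full chain records, for each pathogen, its absence or its stage. The uninfected state can be reached from every state without an acquisition. Hence the stationary law is unique for every $a\in[0,\infty)^k$, and the chain is irreducible when $a$ is positive. Write
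\[
a^A=\prod_{j\in A}a_j,\qquad \ell_j(p)=\sum_{A\not\ni j}\rho_j(A)p(A).
\]
For $b\in[0,\infty)^{k-1}$, let $\pi^j_b$ be the equilibrium law of the other pathogens when $j$ is permanently present. This reduced system has forces of infection $b$ and interactions $\rho_i(\,\cdot+j)$.

\begin{lemma}\label{lem}
The following hold. Parts (a) and (b) also apply to the reduced system.
\begin{enumerate}[label=(\alph*)]
\item $\pi_a(A)=\tau_A(a)/\tau(a)$, where the $\tau_A$ are polynomials with nonnegative coefficients and degree less than $N$, $\tau=\sum_A\tau_A$, and $\tau(0)>0$. Moreover, $\pi_a(A)=a^Ag_A(a)$, where $g_A$ is a polynomial divided by $\tau$ and $g_A(0)>0$.
\item $\pi_a(j\in X)=a_j\ell_j(\pi_a)$.
\item If $a_j\to\infty$ and the other coordinates tend to $b\in[0,\infty)^{k-1}$, then for $A\not\ni j$,
\[
\pi_a(A+j)\to\pi^j_b(A),\qquad a_j\rho_j(A)\pi_a(A)\to\pi^j_b(A).
\]
\item For any law $G$ on $(0,\infty)$, $P_a$ is continuous on $[0,\infty)^k$ and real analytic on $(0,\infty)^k$. If all positive moments of $G$ are finite, $P_a$ is smooth up to the boundary, and its Taylor term of degree $q$ at the origin is $M_q$ times that of $\pi_a$.
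\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Markov chain tree theorem, the stationary probability of a state in an irreducible finite chain is proportional to the sum, over spanning trees directed toward it, of the products of their rates (Anantharam and Tsoucas, 1989). This gives the polynomials. A tree directed toward a state carrying $A$ contains a path from the uninfected state. It therefore contains an acquisition of each member of $A$, and $a^A$ divides $\tau_A$.

Conversely, take a path from the uninfected state that acquires each member of $A$ once and makes no other transition. Direct every remaining state toward this path along a shortest route without acquisitions. The resulting tree has weight a positive multiple of $a^A$. Thus $\tau(0)>0$ and $g_A(0)>0$. The formula extends to the closed orthant by continuity and uniqueness of the stationary law.

(b) This is an instance of Little's (1961) law. Let $x$ be the row vector of stationary probabilities of the stages of $j$. Summing the balance equations over the other pathogens gives $xT_j+\{a_j\ell_j(\pi_a)/d_j\}\nu_j=0$. Hence $x=a_j\ell_j(\pi_a)\bar\nu_j$.

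(c) Write a full state as $(h,y)$, where $h=0$ or $h$ is a stage of $j$, and $y$ describes the other pathogens. Let $\Pi$ be the full stationary law. By (b), $\Pi(0,y)=O(1/a_j)$. Balance at $(0,y)$ therefore gives
\begin{equation}
a_j\rho_j(y)\Pi(0,y)/d_j=\sum_{h\ne0}\Pi(h,y)e_j(h)+O(1/a_j).
\label{eq:fast}
\end{equation}
Substitute this into the balance equations at the states with $h\neq0$. Every limit point of $\Pi$ is then stationary for two independent chains: the chain with generator $T_j+e_j\nu_j$, and the reduced system. Their product has one closed class, so $\Pi$ converges to the product of their stationary laws. This proves the first limit. The second follows from \eqref{eq:fast} and $\bar\nu_je_j=1/d_j$.

(d) For complex $a$ with $|\arg a_j|<1/N$, every monomial of $\tau(va)$ has argument in $(-1,1)$. Thus $|\tau(va)|\ge\cos(1)\,\tau(v|a_1|,\dots,v|a_k|)$, and $|\pi_{va}(A)|\le1/\cos(1)$ for all $v>0$. The mixture is holomorphic on this sector. Continuity on the closed orthant follows by bounded convergence. There $\tau\ge\tau(0)$, so the $g_A$ and all derivatives of $\pi_a$ grow at most polynomially. Finite moments then justify differentiation under the integral.
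\end{proof}

Define $F(x)=\E\{xV/(1+xV)\}$, a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. It determines $G$, because $x\{1-F(x)\}=\int(x^{-1}+v)^{-1}dG(v)$ is the Stieltjes transform of $G$. By Lemma~\ref{lem}(b), the odds of $j\in X$ under $\pi_a$ lie between $a_j\min\rho$ and $a_j\max\rho$. Hence
\begin{equation}
F(a_j\min\rho)\le P_a(j\in X)\le F(a_j\max\rho).
\label{eq:sandwich}
\end{equation}
The same bounds hold for the reduced system.

\section{Proof of Proposition~\ref{prop:fail}}

Give pathogens $2,\dots,k$ clearance rate one, and give pathogen 1 clearance rate $c$. We choose acquisition flows that make $p$ stationary, where a flow is a transition rate times the probability of its starting state.

For $A\subseteq\{2,\dots,k\}$ and $j\notin A+1$, put $s_{A,j}=p(A+j)+p(A+1+j)$ and choose $t_{A,j}\in(0,1)$. Assign flow $t_{A,j}s_{A,j}$ to $A\to A+j$, and flow $(1-t_{A,j})s_{A,j}$ to $A+1\to A+1+j$. After subtracting clearances, the net flows on these two edges sum to zero. Consequently, if $I_A$ is the net inflow to $A$ from pathogens $2,\dots,k$, the corresponding net inflow to $A+1$ is $-I_A$. Assign flow $cp(A+1)+I_A$ to $A\to A+1$. For large $c$ this is positive for all choices of the $t_{A,j}$, and every state is balanced. Any positive acquisition rates can be written in the form \eqref{eq:rate}.

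Under protection, the rate of $A\to A+j$ is $t_{A,j}s_{A,j}/p(A)$. If $t_{A,j}=p(A+j)/s_{A,j}$, detailed balance gives the equilibrium $p(\,\cdot\mid1\notin X)$. If $t_{A,j}=p(A)/\{p(A)+p(A+1)\}$, it gives the law of $X\setminus\{1\}$. As all $t_{A,j}\to0$, the equilibrium tends to the point mass at $\es$. These yield $\theta_{\rm un}$, $\theta_{\rm adj}$ and $\theta_{\rm all}$. The result follows because $\theta$ is continuous on the open cube of choices. \qed

\section{Proof of Theorem~\ref{thm:rigid}}

Call $a'$ a \emph{partner} of $a$ if $P_a=P'_{a'}$. By \eqref{eq:sandwich}, corresponding coordinates of partners vanish together, tend to zero together, and tend to infinity together. By compactness and continuity, every $a\in[0,\infty)^k$ has a partner. Under the hypothesis of (b), the partner can be chosen with $\Gamma_a=\Gamma'_{a'}$.

\paragraph{Step 1: Make one pathogen nearly universal.}
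Fix $j$ and $b\in[0,\infty)^{k-1}$. For $A\not\ni j$, define
\[
U_b(A)=\E\{\pi^j_{Vb}(A)\},\qquad W_b(A)=\E\{V^{-1}\pi^j_{Vb}(A)\}.
\]
Let $a_j\to\infty$ with the other coordinates equal to $b$. The partners have $a'_j\to\infty$, and along a subsequence their other coordinates tend to a finite $b'$. Lemma~\ref{lem}(b) gives $a_j\rho_j(A)\pi_{va}(A)\le1/v$. By Lemma~\ref{lem}(c) and dominated convergence,
\[
P_a(A+j)\to U_b(A),\qquad a_j\rho_j(A)P_a(A)\to W_b(A),
\]
and likewise in the competing model. Taking $A=\es$ shows that $a_j/a'_j$ tends to some $c_b\in(0,\infty)$. Therefore
\begin{equation}
U_b(A)=U'_{b'}(A),\qquad
\frac{W_b(A)}{\rho_j(A)}=c_b\frac{W'_{b'}(A)}{\rho'_j(A)}\qquad(A\not\ni j).
\label{eq:sat}
\end{equation}
By the first equality and \eqref{eq:sandwich} for the reduced systems, the coordinates of $b$ and $b'$ also vanish, tend to zero, and tend to infinity together.

\paragraph{Step 2: Reduce the ambiguity to one number.}
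Fix $i\ne j$, a set $A$ containing neither, and $x>0$. Set $b_i=x/\rho_i(A+j)$, let $b_l\to\infty$ for $l\in A$, and set the remaining coordinates to zero. By Lemma~\ref{lem}(b), $\pi^j_{vb}$ tends to the law with mass $1/(1+vx)$ at $A$ and mass $vx/(1+vx)$ at $A+i$. Along a subsequence, the same holds in the competing model with some $x'>0$. The first equality in \eqref{eq:sat} gives $F(x)=F'(x')$. Dividing the second equality at $A$ by that at $A+i$ gives $H(x)=\lambda H'(x')$, where
\[
H(x)=\frac{\E\{V^{-1}/(1+xV)\}}{\E\{x/(1+xV)\}}=\frac{M_{-1}}{x\{1-F(x)\}}-1,
\qquad
\lambda=\frac{\rho'_j(A+i)/\rho'_j(A)}{\rho_j(A+i)/\rho_j(A)}.
\]
Put $K=H\circ F^{-1}$. Then
\begin{equation}
K(u)=\lambda K'(u)\qquad(0<u<1).
\label{eq:K}
\end{equation}
The positive functions $K$ and $K'$ depend only on the frailty laws. Hence $\lambda$ does not depend on $(i,j,A)$, and $\rho'_j(A)=\lambda^{|A|}\rho_j(A)$ for all $j$ and $A$.

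Since $F(x)=x-M_2x^2+o(x^2)$, we have
\[
K(u)=M_{-1}/u-M_{-1}(M_2-1)-1+o(1)\qquad(u\downarrow0).
\]
Comparing both terms in \eqref{eq:K} yields
\begin{equation}
M_{-1}=\lambda M'_{-1},\qquad M_{-1}(M_2-M'_2)=\lambda-1.
\label{eq:mom}
\end{equation}

\paragraph{Step 3: Show that $M_2=\lambda M'_2$.}
First let $k\ge3$, and choose distinct $i,l,j$. Let $b_i=b_l\downarrow0$, with the other coordinates zero. For $A\subseteq\{i,l\}$, Lemma~\ref{lem}(a) for the reduced system and dominated convergence give
\[
\frac{W_b(A)}{U_b(A)}
=\frac{\E\{V^{|A|-1}g_A(Vb)\}}{\E\{V^{|A|}g_A(Vb)\}}
\longrightarrow\frac{M_{|A|-1}}{M_{|A|}},
\]
and likewise for $b'$. By \eqref{eq:sat}, the left side equals $c_b\lambda^{-|A|}W'_{b'}(A)/U'_{b'}(A)$. Divide this identity at $\{i\}$ by the one at $\{i,l\}$ and pass to the limit. The result is $M_2=\lambda M'_2$.

Now let $k=2$ with exponential durations, and use the notation of \eqref{eq:two}. Equating the odds ratios of $P_a$ and $P'_{a'}$ as $a\to0$ gives
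\begin{equation}
M_2(w_1\rho_1+w_2\rho_2)=\lambda M'_2(w'_1\rho_1+w'_2\rho_2).
\label{eq:origin}
\end{equation}
This proves the claim if $\rho_1=\rho_2$. Otherwise it suffices to show that $w=w'$.

Put $t_j=a_j\rho_j$ and $h=w_1/\rho_1+w_2/\rho_2$. By \eqref{eq:two}, the quantities $t_1\pi_a(\{2\})$, $t_2\pi_a(\{1\})$ and $t_1t_2\pi_a(\es)$ are bounded over the orthant. As $t_1,t_2\to\infty$, the first two tend to one. If also $t_1/t_2\to1$, the third tends to $1/h$. After mixing over $V$, the three limits become $M_{-1}$, $M_{-1}$ and $M_{-2}/h$.

Take $t_1=t_2\to\infty$. Then $P_a(\{1\})/P_a(\{2\})\to1$, so the partners satisfy $t'_1/t'_2\to1$. Equating the limiting odds ratios gives $\kappa/h=\kappa'/h'$, where $\kappa=M_{-2}/M_{-1}^2$. The definition of $H$ shows that $K(u)/(1-u)\to\kappa$ as $u\uparrow1$, so $\kappa=\lambda\kappa'$ by \eqref{eq:K}. Thus $h=\lambda h'=w'_1/\rho_1+w'_2/\rho_2$. Both weight vectors sum to one and $\rho_1\neq\rho_2$, so $w=w'$. The claim follows from \eqref{eq:origin}.

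\paragraph{Step 4: Separate interaction from frailty.}
Step 3 and \eqref{eq:mom} give $(\lambda-1)(M_{-1}M'_2-1)=0$. By Jensen's inequality, $M_{-1}\ge1$ and $M'_2\ge1$, with equality only when the respective frailty equals one almost surely. If their product is one, both frailties are therefore degenerate, and $\lambda=M_{-1}/M'_{-1}=1$. Hence $\lambda=1$ in every case, and $\rho=\rho'$. Now $K=K'$ and $M_{-1}=M'_{-1}$. The identity
\[
F^{-1}(u)=\frac{M_{-1}}{(1-u)\{1+K(u)\}}
\]
gives $F=F'$, and so $G=G'$.

\paragraph{Step 5: Recover the equilibrium map.}
The two models may still have different durations. Suppose that the maps $\pi$ and $\pi'$ differ. They are rational and analytic at the origin, so their difference has a lowest nonzero homogeneous Taylor term $\Delta$, of some degree $q$. Both maps are bounded, so $\|\pi_a-\pi'_a\|\le C\|a\|^q$ on the whole orthant.

Let $\mu_j(a)=P_a(j\in X)$. By Lemma~\ref{lem}(b), $\mu_j(a)=a_j\E\{V\ell_j(\pi_{Va})\}$. Since $\rho=\rho'$ and $G=G'$, it follows that $\mu(a)-\mu'(a)=O(\|a\|^{q+1})$. The Jacobian of $\mu'$ at the origin is the identity. Any partner $a'$ of a small $a$ is small, and therefore
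\begin{equation}
\|a'-a\|\le2\|\mu'(a')-\mu'(a)\|=2\|\mu(a)-\mu'(a)\|.
\label{eq:local}
\end{equation}
Consequently $P_a-P'_a=P'_{a'}-P'_a=O(\|a\|^{q+1})$. But Lemma~\ref{lem}(d) gives $P_a-P'_a=M_q\Delta(a)+O(\|a\|^{q+1})$. This forces $\Delta=0$, a contradiction. Thus $\pi=\pi'$. Inequality \eqref{eq:local} did not use the supposition, and it now gives $a'=a$ near the origin. This proves (a).

\paragraph{Step 6: Recover the confounding of the outcome.}
Under the hypothesis of (b), Step 5 gives $\Gamma_a=\Gamma'_a$ near the origin. By Lemma~\ref{lem}(d), this equality extends to the closed orthant. The function $\xi$ is bounded because risks are less than one, so $\wt G$ has all positive moments. Define $\wt M_l$ and $\wt F$ from $\wt G$, let $s^2$ be its variance, and put
\[
\Omega(x)=\frac{\wt F(x)}{1-\wt F(x)}=\wt M_1x-s^2x^2+o(x^2)\qquad(x\downarrow0).
\]
We compare the two models in three settings, with all coordinates beyond the second equal to zero.

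At $(a_1,a_2)=(x,0)$, we have $\Gamma_a(\{1\})/\Gamma_a(\es)=r(\{1\})\Omega(x)$. Hence $\Omega=\omega\Omega'$, where $\omega=r'(\{1\})/r(\{1\})$. In particular,
\begin{equation}
\wt M_1=\omega\wt M'_1,\qquad s^2=\omega s'^2.
\label{eq:var}
\end{equation}
Next put $r_*=r(\{1,2\})/r(\{2\})$. When $a_1=x/\rho_1(\{2\})$ and $a_2\to\infty$, the ratio $\Gamma_a(\{1,2\})/\Gamma_a(\{2\})$ tends to $r_*\Omega(x)$. Thus $r'_*=\omega r_*$. Finally, as $a_1=a_2\downarrow0$, the same ratio divided by $a_1$ tends to
\[
r_*\,\frac{\wt M_2}{\wt M_1}\,\frac{g_{\{1,2\}}(0)}{g_{\{2\}}(0)}.
\]
The functions $g_A$ agree in the two models by Step 5. Hence $\wt M_2=\omega^2\wt M'_2$, and so $s^2=\omega^2s'^2$.

Comparison with \eqref{eq:var} shows that $\omega=1$ or $s'=0$. In the latter case $G'=G$ is degenerate, because $\xi'>0$. Then $\wt G=\wt G'$, and again $\omega=1$. Therefore $\wt F=\wt F'$ and $\wt G=\wt G'$. The ratios $\Gamma_a(A)/\Gamma_a(\es)$ now give $r=r'$. \qed

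\section{Proofs of Theorem~\ref{thm:id} and Proposition~\ref{prop:reg}}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Take a competing model with the same observed laws. Then $P_{a(Z)}=P'_{a'(Z)}$ almost surely. Under Assumption~\ref{a:out}(ii), also $\Gamma_{a(Z)}=\Gamma'_{a'(Z)}$ almost surely, since risks are positive. Under Assumption~\ref{a:out}(i), $\wt G=G$ and the statements about $\Gamma$ below are not needed.

Suppose that Condition~\ref{c:var}(b) holds. By analyticity the equalities extend to all of $\mathcal Z$, so Theorem~\ref{thm:rigid} applies. It gives $a(z)=a'(z)$ on the nonempty open set where $a(z)$ is small. By analyticity this holds throughout $\mathcal Z$.

Suppose instead that Condition~\ref{c:var}(a) holds. By \eqref{eq:sandwich}, $a\mapsto P_a$ is a proper map from $(0,\infty)^k$ to the open simplex. Regularity makes its image a closed analytic submanifold $\mathcal M$, with an analytic inverse $P^{-1}$. Let
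\[
\mathcal B=\{a'\in(0,\infty)^k:P'_{a'}\in\mathcal M\},\qquad
\psi(a')=P^{-1}(P'_{a'})\quad(a'\in\mathcal B).
\]
The set $\mathcal B$ is closed and is locally the common zero set of analytic functions. Since the orthant is connected, $\mathcal B$ is either Lebesgue-null or the whole orthant. The map $\psi$ is locally Lipschitz, so it sends null sets to null sets. But $a(Z)=\psi\{a'(Z)\}\in\psi(\mathcal B)$ almost surely. Hence $\mathcal B$ is the whole orthant, and $\psi$ is analytic. For the same reason, $\Gamma'_{a'}=\Gamma_{\psi(a')}$ holds on a non-null set, and therefore everywhere. Apply Theorem~\ref{thm:rigid} with the two models interchanged. Then $P=P'$, and injectivity gives $a(Z)=a'(Z)$ almost surely.

To obtain \eqref{eq:theta}, note that Assumptions~\ref{a:frail} and \ref{a:out} give
\begin{align*}
\Pp(Y=1,X=A\mid Z=z)&=R(A,z)\,\E\{\xi(V)\}\,\wt P_{a(z)}(A),\\
\Pp(Y_0=1\mid Z=z)&=\sum_AR(A,z)\,\E\{\xi(V)\}\,\wt P_{a^0(z)}(A).
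\end{align*}
Substitute the first identity into the second, integrate over $Z$, and divide by $p_0$. Finally, $\PN=\theta+\Pp(Y_0=1,Y=0)/p_0$, which proves the statements about \PN.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
All gradients are taken with respect to $\log a$. The logarithm of a polynomial with nonnegative coefficients and degree less than $N$ has a gradient of $\ell^1$-norm at most $N-1$. Also, two probability measures with density ratio in $[1/\kappa,\kappa]$ are at $L^1$ distance at most $\kappa-1$.

(a) Lemma~\ref{lem}(b) gives
\[
\log\frac{P_a(j\in X)}{\ell_j(P_a)}
=\log a_j+\log\frac{\E\{V\ell_j(\pi_{Va})\}}{\E\{\ell_j(\pi_{Va})\}}.
\]
The gradient of the last term is the difference between two averages of $\nabla\log\ell_j(\pi_{va})$, whose $\ell^1$-norm is at most $2(N-1)$. The two averaging laws have density ratio proportional to $v$. The gradient thus has $\ell^1$-norm at most $(N-1)/N$. The vector of left sides is therefore $\log a$ plus a contraction in the maximum norm. It is one-to-one with nonsingular Jacobian, and it is a smooth function of $P_a$.

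(b) Lemma~\ref{lem}(b) also gives
\[
\operatorname{logit}\pi_a(j\in X)
=\log a_j+\log\frac{\sum_{A\not\ni j}\rho_j(A)\tau_A(a)}{\sum_{A\not\ni j}\tau_A(a)}.
\]
The gradient of the last term is the difference between two averages of $\nabla\log\tau_A$, and has $\ell^1$-norm at most $(N-1)/N$. The Jacobian of the marginal probabilities of $\pi_a$ therefore has a positive diagonal and is strictly diagonally dominant by rows. This property survives averaging over $V$ and along line segments in $\log a$. It implies nonsingularity, and hence both requirements for regularity.

(c) Give a full state carrying $A$ in stages $(h_j)$ the weight $c(A)a^A\prod_{j\in A}\bar\nu_j(h_j)$. These weights balance the transitions of each pathogen separately, as in the classical product forms of Kelly (1979). Thus $\pi_a(A)\propto c(A)a^A$. The Jacobian of the marginal probabilities is the covariance matrix of the infection indicators, which is positive definite. This property also survives both averaging operations.
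\end{proof}

\section{Proof of Theorem~\ref{thm:strata}}

We use the following facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). Closures and semialgebraic images are semialgebraic and have no larger dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A discrete semialgebraic set is finite, and one of less than full dimension is Lebesgue-null. Counting dimensions to bound a number of experiments follows the idea of Sontag (2002).

Let $L_{\beta,a}$ be the generator, with time measured in units of $d_1$. For a nonnegative vector $p$ with $p(\es)>0$, define
\[
\alpha'_j(p)=\frac{p(j\in X)}{\ell'_j(p)},\qquad S(p;\beta')=pL_{\beta',\alpha'(p)}.
\]
By Lemma~\ref{lem}(b), a probability vector $p$ equals some $\pi'_{a'}$ if and only if $S(p;\beta')=0$. In that case $a'=\alpha'(p)$.

We need two limits as $t\to\infty$. First take $a_j=t$ and all other coordinates equal to one, and write $\pi^j=\pi^j_{\mathbf 1}$. For $A\not\ni j$, transitions of pathogen $j$ contribute $\gamma'_j\{\pi_a(A+j)-\alpha'_j(\pi_a)\rho'_j(A)\pi_a(A)\}$ to $S(\pi_a;\beta')(A)$. All other transitions contribute $O(1/t)$. By Lemma~\ref{lem}(c),
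\begin{equation}
S(\pi_a;\beta')(A)\to\gamma'_j\pi^j(A)\left\{1-\frac{\rho'_j(A)}{\Lambda_j\rho_j(A)}\right\},
\qquad
\Lambda_j=\lim t\ell'_j(\pi_a)=\sum_{B\not\ni j}\pi^j(B)\frac{\rho'_j(B)}{\rho_j(B)}.
\label{eq:lim1}
\end{equation}
Second, take $a=(1/t,\dots,1/t)$. Lemma~\ref{lem}(a) and (b) give $t\pi_a(\{j\})\to1$ and $t\alpha'_j(\pi_a)\to1$. With $c_j=g_{\{1,j\}}(0)$ and $\gamma'_1=1$, we obtain, for $j\ge2$,
\begin{equation}
t^2S(\pi_a;\beta')(\{1,j\})\to\{\rho'_1(\{j\})-c_j\}+\gamma'_j\{\rho'_j(\{1\})-c_j\}.
\label{eq:lim2}
\end{equation}
Both limits hold together with their first derivatives in $\beta'$. Indeed, each left side is a fixed smooth function of $\beta'$, $1/t$ and the rescaled entries of $\pi_a$, and those entries converge.

\paragraph{Part (a).}
Exclude the null set on which $\rho_1(\{j\})=\rho_j(\{1\})$ for some $j\ge2$. The limit \eqref{eq:lim2} vanishes at $\beta'=\beta$, so $c_j$ lies strictly between these two interactions. If all the limits \eqref{eq:lim1} vanish, the case $A=\es$ gives $\Lambda_j=1$, and hence $\rho'=\rho$. If the limits \eqref{eq:lim2} also vanish, then $\gamma'=\gamma$. We conclude that
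\begin{equation}
S(\pi_a;\beta')=0\text{ for all }a\quad\Longrightarrow\quad\beta'=\beta.
\label{eq:unique}
\end{equation}
The derivative of the system of limits at $\beta'=\beta$ is also injective. In a direction $\dot\beta$, the derivative of \eqref{eq:lim1} is $-\gamma_j\pi^j(A)\{\dot\rho_j(A)/\rho_j(A)-\dot\Lambda_j\}$. Since $\dot\rho_j(\es)=0$, its vanishing for all $j$ and $A$ forces $\dot\rho=0$. The derivative of \eqref{eq:lim2} is then $\dot\gamma_j\{\rho_j(\{1\})-c_j\}$, whose vanishing forces $\dot\gamma_j=0$.

Let $\Psi_m(\zeta)=(\pi_{a(1)},\dots,\pi_{a(m)})$. Choose $k+1$ strata as in the limits above, with $t$ large. Suppose that $(\dot\beta,\dot a)$ lies in the kernel of the derivative of $\Psi_{k+1}$. Differentiating the identity $S(\pi_a;\beta)=0$ shows that $\dot\beta$ is annihilated by $\partial_{\beta'}S(\pi_{a(z)};\beta)$ for each $z$. For large $t$ this implies $\dot\beta=0$. Then $\dot a=0$, because $a=\alpha(\pi_a)$.

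Since $\Psi_{k+1}$ is rational, its derivative is injective outside a proper algebraic set $\mathcal N$. Outside $\mathcal N$ the map is an immersion, so the preimage of $\Psi_{k+1}(\mathcal N)$ has less than full dimension. For a parameter outside this preimage, every point of its fiber is isolated, and the fiber is finite.

Thus the first $k+1$ strata almost always leave finitely many candidates $\beta'$. For each candidate $\beta'\ne\beta$, the rational map $a\mapsto S(\pi_a;\beta')$ is nonzero by \eqref{eq:unique}. Almost every choice of $a(k+2)$ excludes all of them. By Fubini's theorem, for $m\ge k+2$ and almost every $\zeta$, the fiber of $\Psi_m$ is $\{\zeta\}$ and the derivative at $\zeta$ is injective. Compactness then gives $\|\zeta'-\zeta\|\le C\|\Psi_m(\zeta')-\Psi_m(\zeta)\|$ on $\mathcal K$. The counterfactual laws are smooth in $\zeta'$, so \eqref{eq:stable} follows.

\paragraph{Part (b).}
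Fix any $\beta$, and define
\[
f_{\beta'}(a)=\tau(a)^{k+1}S(\pi_a;\beta')\prod_{i=1}^k\ell'_i(\pi_a).
\]
The vector $S(p;\beta')\prod_i\ell'_i(p)$ is polynomial in $(p,\beta')$ and homogeneous of degree $k+1$ in $p$. Hence $f_{\beta'}(a)$ is polynomial in $(a,\beta')$, and the functions $f_{\beta'}$ span a finite-dimensional space. Give that space the Euclidean norm on coefficients.

Let $\Sigma$ be the closure of $\{f_{\beta'}/\|f_{\beta'}\|:f_{\beta'}\ne0\}$. It is compact and semialgebraic, with dimension at most $D$. Each $f\in\Sigma$ is nonzero, so its zero set has dimension at most $k-1$. The configurations $(a(1),\dots,a(m))$ at all of whose points some $f\in\Sigma$ vanishes therefore form a set of dimension at most $D+m(k-1)<mk$. Outside this null set, compactness of $\Sigma$ gives
\begin{equation}
\|f_{\beta'}\|\le C\max_z\|f_{\beta'}\{a(z)\}\|\qquad\text{for all }\beta'.
\label{eq:norming}
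\end{equation}

Take $\zeta'\in\mathcal K$, and let $\varepsilon=\max_z\|\pi'_{a'(z)}-\pi_{a(z)}\|$. All constants below are uniform over $\mathcal K$. The polynomial $S(p;\beta')\prod_i\ell'_i(p)$ vanishes at $p=\pi'_{a'(z)}$ and is Lipschitz in $p$ on the simplex. By \eqref{eq:norming}, $\|f_{\beta'}\|\le C\varepsilon$.

Along the path used in \eqref{eq:lim1},
\[
\lim_{t\to\infty}\frac{t\,f_{\beta'}(a)(A)}{\tau(a)^{k+1}}
=\gamma'_j\pi^j(A)\left\{\Lambda_j-\frac{\rho'_j(A)}{\rho_j(A)}\right\}
\prod_{i\ne j}\lim_{t\to\infty}\ell'_i(\pi_a).
\]
The left side defines a linear functional on the finite-dimensional span, so it is $O(\varepsilon)$. The factors outside the braces are bounded away from zero on $\mathcal K$. Taking $A=\es$ gives $\Lambda_j=1+O(\varepsilon)$, and the other sets give $\|\rho'-\rho\|=O(\varepsilon)$. It follows that $a'(z)=\alpha'(\pi'_{a'(z)})=a(z)+O(\varepsilon)$.

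Finally, let $p=\pi_{a^0(z)}$. Since $p(\es)>0$, the bound on $f_{\beta'}$ gives $S(p;\beta')=O(\varepsilon)$. Also $\alpha'(p)=a^0(z)+O(\varepsilon)=a'^0(z)+O(\varepsilon)$. Therefore
\[
(p-\pi'_{a'^0(z)})L_{\beta',a'^0(z)}=O(\varepsilon).
\]
This generator has one closed class, so it is injective on row vectors that sum to zero. By compactness, its smallest singular value on that subspace is bounded away from zero over $\mathcal K$. Hence $\|p-\pi'_{a'^0(z)}\|=O(\varepsilon)$, which proves \eqref{eq:stable}. \qed

\section{Proofs of Theorem~\ref{thm:est} and Proposition~\ref{prop:prev}}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $Q_1$ and $Q_0$ be the laws of $(X,Z)$ among cases and noncases, and put
\[
\delta=\|\wh Q_1-Q_1\|_1+\|\wh Q_0-Q_0\|_1+2|\bar p-p_0|.
\]
The sample space is finite, so $\E\delta\le C(n_1^{-1/2}+n_0^{-1/2}+|\bar p-p_0|)$. The reconstructed population law is within $\delta$ of the true one. Hence $\|\wh p_z-\pi_{a(z)}\|_1\le2\delta/\Pp(Z=z)$, including when the stratum is empty. Since $\zeta\in\mathcal K$, the fitted laws are within $C\delta$ of the true laws. By stability, so are the fitted counterfactual laws.

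The denominators in $\wh\theta(\bar p)$ are bounded away from zero on $\mathcal K$. The fitted ratios are therefore bounded and within $C\delta$ of those in \eqref{eq:theta}, a formula whose derivation did not use Condition~\ref{c:var}. Thus $|\wh\theta(\bar p)-\theta|\le C\delta$. No constant involves $R$.

For almost every interior $\zeta$, the proof of Theorem~\ref{thm:strata}(a) shows that $\Psi_m(\mathcal K)$ is a smooth embedded manifold near $\Psi_m(\zeta)$, with a smooth inverse parametrization. The nearest-point projection onto it is smooth near that point. Hence $\wh\theta(p_0)$ is a smooth function of $(\wh Q_1,\wh Q_0)$ near $(Q_1,Q_0)$, where its value is $\theta$. The multinomial central limit theorem and the delta method complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prev}]
Reparametrize $R$ by the stratum risks $s_z=\Pp(Y=1\mid Z=z)$ and the laws $q_z$ of $X$ given $Y=1$ and $Z=z$. This is a diffeomorphism onto an open set, with inverse $R(A,z)=s_zq_z(A)/\pi_{a(z)}(A)$. Fix the $s_z$, which also fixes $p_0$.

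Suppose that a competing model has prevalence $p'_0\ne p_0$ and the same case and noncase laws. By Bayes' rule, its stratum risks satisfy
\[
\operatorname{logit}s'_z=\operatorname{logit}s_z+\operatorname{logit}p'_0-\operatorname{logit}p_0 .
\]
Its population law in stratum $z$ must therefore be
\[
\pi'_{a'(z)}=\pi_{a(z)}+\frac{s'_z-s_z}{1-s_z}\,(q_z-\pi_{a(z)}).
\]
Since $s'_z\neq s_z$, this expresses $(q_1,\dots,q_m)$ as a smooth function of $(p'_0,\zeta')$. The domain has dimension $1+D+mk=k2^{k-1}+mk$, which is less than $m(2^k-1)$. Its image is therefore null, and Fubini's theorem gives the result.
\end{proof}

\end{document}
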